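# WHEN IS A PHASE-FOLDING ESTIMATOR OF PERIOD EFFICIENT?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The period of a variable star is commonly estimated by folding the data at a trial period and minimising a measure of scatter. We find the limit distributions of three families of such estimators. We assume $n$ independent Uniform observation times over a span of order $n$, a twice continuously differentiable light curve, independent and identically distributed errors with all moments finite, and a fixed search interval containing no higher multiple of the period. Let the resolution of the smoother be of order $n^{-a}$, where $0<a<1$. Least squares based on kernels, regression splines or trigonometric series attains the Normal-theory semiparametric bound if and only if $a<1/3$, and we give the limit law for every $a$. Phase dispersion minimisation with disjoint equal bins does not attain the rate $n^{-3/2}$ for any $a$. Its best rate is $n^{-13/9}$, with Chernoff's limit distribution. The Lafler–Kinman estimator is asymptotically Normal at the rate $n^{-5/4}(\log n)^{-1/4}$. All these losses can be recovered: if any one of these criteria is suitably averaged over nearby trial frequencies, its minimiser attains the bound.

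**KEY WORDS AND PHRASES.** Chernoff distribution, extreme values, frequency estimation, phase dispersion minimisation, semiparametric efficiency, string length, variable star data.

**SHORT TITLE.** Phase-folding estimators

## 1. INTRODUCTION

The brightness of a periodic variable star is recorded at irregular times, often less than once per cycle. To find the period, an astronomer reduces the times modulo a trial value, measures the scatter of the resulting 'folded' plot, and varies the trial value until the scatter is least. Three kinds of measure are in common use. The first is the residual sum of squares about a smooth curve (McDonald, 1986; Schwarzenberg-Czerny, 1996). The second is the sum of squares within phase bins, which underlies phase dispersion minimisation and the analysis of variance method (Stellingwerf, 1978; Schwarzenberg-Czerny, 1989). The third is the length of a string passed through the folded points (Lafler and Kinman, 1965; Renson, 1978; Dworetsky, 1983). The choice among them has been argued mainly from simulations and survey data (Heck *et al.*, 1985; Reimann, 1994; Graham *et al.*, 2013), and from the power of the associated tests (Schwarzenberg-Czerny, 1999).

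Hall, Reimann and Rice (2000), hereafter HRR, supplied the benchmark. They derived a semiparametric bound, at rate $n^{-3/2}$, and showed that a local minimiser of the kernel criterion attains it when the errors are Normal and the bandwidth is of order $n^{-a}$ with $\frac14<a<\frac13$. They conjectured the same behaviour for spline and series smoothers. They also found by simulation that the Lafler–Kinman and Renson methods were much less accurate, and compared these informally to kernel methods with very little smoothing.

In this paper we determine the behaviour of all three families under the Uniform random design for which the bound was derived. For kernels, regression splines and trigonometric series the bound is attained exactly when $0<a<\frac13$. This proves the conjecture for the last two smoothers, under the conditions of Section 2. It also corrects two statements that HRR made outside the range of their proof. Undersmoothing is unnecessary, since no asymptotic bias appears when $a\le\frac14$. And their limit theorem does not extend to $\frac13\le a<\frac12$, however smooth the kernel. The variance is inflated at $a=\frac13$, the rate deteriorates beyond that point, and the mechanism of the error changes at $a=\frac25$.

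Binning loses a power of $n$ for every $a$, and so do the string methods. The information is nevertheless present in the criterion. For each least-squares criterion, binned or not, for every $0<a<1$, and for the Lafler–Kinman criterion, a local average over frequency has an efficient minimiser. All these minimisers are asymptotically equivalent.

The results have a common explanation. As the trial frequency varies, the folded points move round a circle with velocities proportional to their observation times. The criterion is then approximately a parabola plus a stationary Gaussian process. If this process is smooth on the scale of the error, the estimator is asymptotically Normal for the usual reason. If it is rough on that scale, Chernoff's distribution appears. If it oscillates many times, the estimator selects one extreme value among many, and a Normal limit reappears at a different rate.

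Efficient estimation of a period has also been studied by Golubev (1988), Hall and Yin (2003), Gassiat and Lévy-Leduc (2006), Castillo (2007) and Serra (2026), largely through trigonometric series. Periodogram methods for irregular designs were treated by Hall and Li (2006) and Lévy-Leduc *et al.* (2008). That work concerns estimators converging at rate $n^{-3/2}$. We know of no published limit distribution for the binned or string estimators of period. Härdle *et al.* (1993) showed that undersmoothing is unnecessary in single-index models. Our variance inflation at $a=\frac13$ has counterparts in Castillo's second-order risk and in the small-bandwidth theory of Cattaneo *et al.* (2014). Cube-root limits go back to Chernoff (1964) and Kim and Pollard (1990). The Normal law for the location of an extreme value under a wide parabola is familiar in Burgers turbulence (Kida, 1979; Molchanov *et al.*, 1995). Our Gaussian approximation follows the approach of Chernozhukov *et al.* (2013) and Koike (2023).

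## 2. MODELS AND METHODOLOGY

We observe

$$Y_i=g(X_i)+\epsilon_i,\qquad g(x)=s(x/\theta_0),\qquad 1\le i\le n. \tag{2.1}$$

The following conditions are assumed throughout.

* The $X_i$ are independent and Uniform on $[-T/2,T/2]$, where $T=\mu n$ and $\mu>0$ is fixed.
* The function $s$ has two continuous derivatives and smallest period 1.
* The $\epsilon_i$ are independent and identically distributed, and independent of the $X_i$. They have mean zero, variance $\sigma^2>0$ and all moments finite.
* Minimisation is over a fixed interval $[\theta_1,\theta_2]$, where $0<\theta_1<\theta_0<\theta_2<2\theta_0$.

This is model $(M_{X,2})$ of HRR, with time measured from the middle of the record. Our bounds are unaffected by translating $s$, so the choice of origin is immaterial for criteria that have no knots or bins.

Put $t_i=X_i/T$ and $U_i=X_i/\theta_0 \bmod 1$. We index trial periods by

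$$\delta=T(\theta^{-1}-\theta_0^{-1}),$$

the error in the number of cycles over the whole record. The phases at $\delta$ are

$$\phi_i=\phi_i(\delta)=X_i/\theta=U_i+\delta t_i \pmod 1 .$$

For a consistent estimator, $\hat\theta-\theta_0=-\{1+o_p(1)\}\theta_0^2\hat\delta/(\mu n)$. Define

$$J=\int_0^1s'(u)^2\,du,\qquad \lambda=\sigma^2/J .$$

We call an estimator *efficient* if $n^{1/2}\hat\delta\to N(0,12\lambda)$ in distribution. Equivalently,

$$n^{3/2}(\hat\theta-\theta_0)\to N(0,\tau^2),\qquad \tau^2=12\sigma^2\theta_0^3\mu^{-2}\Big\{\int_0^{\theta_0}g'(u)^2du\Big\}^{-1}. \tag{2.2}$$

This is the limit found by HRR, and is their semiparametric bound when the errors are Normal.

The *least-squares criteria* have the form $S(\delta)=\sum_i\{Y_i-\hat s(\phi_i)\}^2$, where $\hat s$ is fitted to the pairs $(\phi_i,Y_i)$ on the circle in one of four ways:

* **(a)** the Nadaraya–Watson estimator with bandwidth $h$, whose kernel $K$ is a symmetric, compactly supported, twice continuously differentiable density with $K(0)>0$;
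* **(b)** least squares on trigonometric polynomials of degree $(m-1)/2$, with $m$ odd;
* **(c)** least squares on periodic splines of a fixed degree, at least one, with simple knots at the points $j/m$;
* **(d)** least squares on functions that are constant on each bin $[j/m,(j+1)/m)$.

In (b)–(d) we put $h=1/m$. In all cases we assume

$$h\sim C_0n^{-a},\qquad C_0>0,\quad 0<a<1. \tag{2.3}$$

Case (d) is phase dispersion minimisation, or analysis of variance, with disjoint bins.

The *string criteria* are

$$S_\psi(\delta)=\sum_{j=1}^n\psi(Y_{(j+1)}-Y_{(j)}), \tag{2.4}$$

where the responses are arranged cyclically in order of phase. Lafler and Kinman's method has $\psi(x)=x^2$. We shall see that Renson's method has the same limit, and that Dworetsky's corresponds to $\psi(x)=|x|$.

Table 1 gives the exact orders of the errors. The limit distributions are stated in Section 4.

*Table 1: Order of $\hat\theta-\theta_0$*

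| Criterion | $0<a\le\frac13$ | $\frac13\le a\le\frac25$ | $\frac25<a<1$ |
|---|---|---|---|
| Smooth fits (a)–(c) | $n^{-3/2}$ | $n^{-2}h^{-3/2}$ | $n^{-3/2}(h\log n)^{-1/4}$ |
| Bins (d) | $n^{-4/3}h^{1/3}$ | $n^{-5/3}h^{-2/3}$ | $n^{-3/2}(h\log n)^{-1/4}$ |

The string rate, $n^{-5/4}(\log n)^{-1/4}$, is obtained by putting $h=1/n$ in the last column. Whenever the rate is slower than $n^{-3/2}$, an error bar based on (2.2) is too short by a power of $n$.

To recover the loss, let $H$ be a symmetric, compactly supported density with two continuous derivatives, and minimise

$$\bar S(\delta)=\int S(\delta+wu)H(u)\,du. \tag{2.5}$$

We require $w\to0$ and $n^\eta w\to\infty$ for every $\eta>0$; an example is $w=1/\log n$. Formula (2.5) is a moving average, of width $w/T$, of the criterion plotted against frequency. It requires no knowledge of $\theta_0$ and no further pass through the data.

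We do not treat designs with nightly or seasonal gaps, overlapping bins, a fixed number of bins, or data-driven choice of $h$.

## 3. NUMERICAL EXAMPLES

This section evaluates the limit formulae and compares them with the simulation of HRR. It contains no new simulations.

By Theorem 2, the asymptotic variance of the Lafler–Kinman and Renson estimators exceeds the bound by the factor

$$\{n/(6\log n)\}^{1/2}, \tag{3.1}$$

which depends on neither the curve nor the noise level. In Table 1 of HRR, where $n=200$, the two methods have almost identical variances. Their ratios to the bound are 6.6 and 6.2, at noise variances that differ sixteen-fold. Both features accord with the theory. The size of the ratio is understated by (3.1), which gives 2.5. Close agreement should not be expected, since the formula rests on an extreme-value approximation and the simulated design was not Uniform.

The bound reported for the noisier experiment corresponds to $\lambda\approx0.004$. Theorem 1 then gives variance ratios of about 1.15 for six harmonics and 5.6 for twenty. The asymptotically best number of bins is $\{n/(4\lambda)\}^{1/3}\approx23$, for which the variance of the limit law is about 3.6 times the bound.

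## 4. ASYMPTOTIC PROPERTIES OF THE ESTIMATORS

### 4.1. Statement of results

Each of (a)–(d) has an equivalent kernel $L(x,y)$ on $\mathbb R^2$. In case (a) it is $(2K-K*K)(x-y)$. In case (b) it is $\operatorname{sinc}(x-y)$, where $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. In cases (c) and (d) it is the kernel of the orthogonal projection of $L^2(\mathbb R)$ onto the splines, or step functions, with integer knots. Let $t,t',t''$ denote independent Uniform variables on $[-\frac12,\frac12]$, and put

$$R(z)=E\int_0^1\!dx\int L(x,y)L(x+zt,y+zt')\,dy,\qquad \Lambda=\int_0^1\!dx\int\{\partial_xL(x,y)\}^2dy,$$

the latter in cases (a)–(c) only. We have $R(0)=1$ in (b)–(d), and $\Lambda=\pi^2/3$ in (b). Limits of random variables in the theorems are in distribution.

**Theorem 1.** *Assume the conditions of Section 2, including (2.3), and let $\hat\delta$ minimise $S$.*

*(i) In cases (a)–(c), if $0<a<\frac25$ then $\hat\delta/\delta_n\to N(0,1)$, where*
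$$\delta_n^2=\frac{12\lambda}{n}\Big(1+\frac{\lambda\Lambda}{nh^3}\Big).$$

*(ii) In case (d), if $0<a<\frac25$ then $\hat\delta/\delta_n\to\operatorname{argmin}_x\{x^2+\mathcal W(x)\}$, where $\mathcal W$ is standard two-sided Brownian motion and*
$$\delta_n^3=144\Big(\frac{\lambda h}{n}+\frac{2\lambda^2}{n^2h^2}\Big).$$

*(iii) In all four cases, if $a=\frac25$ and $\delta_n=h$, then*
$$\hat\delta/\delta_n\to\operatorname{argmin}_x\Big\{\frac{C_0^{5/2}}{12\sqrt2\,\lambda}\,x^2+\xi(x)\Big\},$$
*where $\xi$ is a continuous, centred, stationary Gaussian process with covariance $R$.*

*(iv) In all four cases, if $\frac25<a<1$ then $\hat\delta/\delta_n\to N(0,1)$, where*
$$\delta_n^2=\frac{12\lambda}{n}\Big\{\frac{R(0)}{(5a-2)\,h\log n}\Big\}^{1/2}.$$

The limit in (iii) is symmetric. It is not identically zero, because $\xi(1)-\xi(0)$ is unbounded below. Hence $\hat\theta$ is efficient if and only if the smoother is one of (a)–(c) and $a<\frac13$. For bins the best choice is $h\sim(4\lambda/n)^{1/3}$, which gives $\delta_n\sim6\cdot4^{1/9}(\lambda/n)^{4/9}$.

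For the string criteria, suppose that $\psi$ is even and that $|\psi(x)-\psi(y)|\le C|x-y|(1+|x|+|y|)$. Put

$$\Psi(d)=E\psi(d+\epsilon_1-\epsilon_2),\qquad\psi_1(x)=E\psi(x-\epsilon_1),$$
$$\chi(x,y)=\psi(x-y)-\psi_1(x)-\psi_1(y)+\Psi(0),\qquad \beta=\{E\chi(\epsilon_1,\epsilon_2)^2\}^{1/2}.$$

Assume that, for some $\kappa>0$,

$$\Psi(d)>\Psi(0)\ \ (d\ne0),\qquad\Psi(d)=\Psi(0)+\kappa d^2+O(|d|^3)\ \ (d\to0),\qquad\beta>0. \tag{4.1}$$

For $\psi(x)=x^2$ this always holds, with $\kappa=1$ and $\beta=2\sigma^2$. For $\psi(x)=|x|$ it holds when $\epsilon_1-\epsilon_2$ has a Lipschitz density, and $\kappa$ is the value of that density at zero.

**Theorem 2.** *Assume the conditions on model (2.1), and let $\psi$ be as above. If $S_\psi(\hat\delta)\le\inf S_\psi+o_p(n^{1/4})$, then $\hat\delta/\delta_n\to N(0,1)$, where*
$$\delta_n^2=\frac{\sqrt6\,\beta}{\kappa J\,(n\log n)^{1/2}} .$$

The tolerance accommodates two variants. Renson divides the $j$'th squared difference by $b^2+(\phi_{(j+1)}-\phi_{(j)})^2$. For fixed $b>0$, his criterion multiplied by $b^2$ is uniformly within $o_p(1)$ of Lafler and Kinman's, by (P3) below. Dworetsky uses $\sum_j\{b^2(Y_{(j+1)}-Y_{(j)})^2+(\phi_{(j+1)}-\phi_{(j)})^2\}^{1/2}$, with $1/b$ equal to twice the range of the responses. Divided by $b$, this is within $1/b=o_p(n^{1/4})$ of (2.4) with $\psi(x)=|x|$.

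**Theorem 3.** *Assume the conditions of Section 2. Let $S$ be any of the criteria (a)–(d), with any $0<a<1$, or the Lafler–Kinman criterion. If $\tilde\delta$ minimises (2.5), then*
$$n^{1/2}\tilde\delta=\frac{12}{Jn^{1/2}}\sum_{i=1}^nt_is'(U_i)\epsilon_i+o_p(1)\to N(0,12\lambda).$$

### 4.2. Preliminaries

The letters $C$ and $c$ denote positive constants, which may depend on $a$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|x\|$ for the distance from a real number $x$ to the integers.

We write $\xi\prec b$, or $\xi=O_\prec(b)$, if the $L^p$ norm of $\xi$ is at most $C_{p,\eta}n^\eta b$ for all $p\ge2$ and $\eta>0$, uniformly in any indices and in $\delta$. The relation is preserved by products, and by maxima over polynomially many indices. It implies that $|\xi|\le n^\eta b$ outside a *negligible* event, meaning one of probability $O(n^{-D})$ for every $D$. Negligible events may be ignored in moment bounds, because all our variables are $\prec n^C$ and an added error $n^{-10}$ is always harmless.

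We use four elementary tools. The first two follow from the Burkholder and Minkowski inequalities, and will also be applied conditionally.

**(P1)** If $F$ is a function of independent variables and $F^{(i)}$ is obtained by resampling the $i$'th, then $\|F-EF\|_{L^p}^2\le C_p\sum_i\|F-F^{(i)}\|_{L^p}^2$.

**(P2)** If the pairs $(e_i,e_i')$ are independent and centred, with bounded moments of each order, then $\sum b_ie_i\prec|b|$ and $\sum_{i\ne j}a_{ij}e_ie_j'\prec\|(a_{ij})\|_F$.

**(P3)** At each $\delta$ the phases are independent with density $1+O(n^{-1})$. By Bernstein's inequality and a fine grid, outside a negligible event every arc of length $l\ge(\log n)^2/n$ contains between $nl/4$ and $4nl$ phases, for all $\delta$.

**(P4)** Let $\mathcal F_\delta$ be generated by the phases at $\delta$. Given $\mathcal F_\delta$, the pairs $(t_i,\epsilon_i)$ are independent, and $t_i$ is Uniform on the points in $[-\frac12,\frac12]$ of a lattice of span $\theta/T$. Quantile coupling for $t_i$, followed by maximal coupling for $\phi_i$, gives independent pairs $(\tilde\phi_i,\tilde t_i)$ with independent Uniform coordinates such that

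$$|\tilde t_i-t_i|\le C/n,\qquad P(\tilde\phi_i\ne\phi_i)\le C/n,$$

and $\tilde t_i$ is independent of $\phi_i$. Suppose that, for independent phases with densities $1+O(n^{-1})$, the largest change in $F$ caused by moving any one phase is $\prec b$. Replacing the phases one at a time, and then using (P1), we obtain

$$EF(\phi)-EF(\tilde\phi)\prec b,\qquad F(\phi)-EF(\tilde\phi)\prec n^{1/2}b. \tag{4.2}$$

In proving Theorems 1 and 2 we may restrict $\delta$ to the grid $n^{-10}\mathbb Z$. Indeed, with probability tending to one, every $\delta$ is within $n^{-10}$ of a grid point at which the criterion differs by at most $n^{-1}$. In cases (a)–(c), the denominators and Gram matrices of Section 4.3 are well conditioned for all $\delta$ outside a negligible event, and differentiation then gives $|S'|\le n^4$.

The other criteria are piecewise constant. Their jumps occur at the frequencies $1/\theta=kh/X_i$ for bins, and $1/\theta=k/(X_i-X_j)$ for strings, with $k$ an integer. There are $O(n^3)$ jumps. The probability that a given index, for bins, or a given pair, for strings, produces a jump within $\eta$ of a specified frequency is $O(n^2\eta)$ or $O(n\eta)$, respectively. For a pair this remains true when one member is held fixed. By a union bound, with probability $1-O(n^{-1})$ the jumps are at least $n^{-7}$ from each other and from the ends of the range. Every interval of constancy is then much longer than the grid spacing, which proves the assertion.

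### 4.3. Properties of the smoothers

Put $\alpha=2$ in cases (a)–(c) and $\alpha=1$ in case (d), and let

$$\zeta(x)=\min(1,|x/h|^\alpha),\qquad\omega(x)=(h+\|x\|)^{-1}.$$

Let $L_h(x,y)=h^{-1}\sum_lL\{x/h,(y+l)/h\}$. In case (b) this means the Dirichlet kernel. In cases (b)–(d), $L_h$ is the projection kernel on the circle.

For splines, $L(x,y)=\sum_{j,k}c_{j-k}N(x-j)N(y-k)$, where $N$ is the B-spline. The $c_k$ are the Fourier coefficients of the reciprocal of a strictly positive trigonometric polynomial, so they decay exponentially. It follows that in all cases

$$|L_h(x,y)|\le C\omega(x-y),\qquad\text{and in (a)–(c)}\quad|\nabla L_h(x,y)|\le Ch^{-1}\omega(x-y). \tag{4.3}$$

The integral defining $R$ is over $\mathbb R^2$ modulo the shift $(1,1)$, and so is translation invariant. Hence $R$ is a covariance function, and $2\{R(0)-R(z)\}$ is the integrated mean square of $L(x+zt,y+zt')-L(x,y)$. Taylor expansion applies in (a)–(c), since $\nabla L$ is piecewise Lipschitz. In (d), $R(z)=\sum_kp_k^2$, where $p_k=P(k\le U+zt<k+1)$ and $U$ is Uniform on $[0,1)$, independently of $t$. For small $z$, $p_0=1-|z|/4$ and $p_{\pm1}=|z|/8$. Thus, as $z\to0$,

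$$R(0)-R(z)=\begin{cases}\Lambda z^2/12+O(|z|^3)&\text{in (a)–(c)},\\ |z|/2+O(z^2)&\text{in (d)}.\end{cases} \tag{4.4}$$

Also $R(z)=O(|z|^{-1})$. In (b) this is because $R(z)=\int_{-1/2}^{1/2}\operatorname{sinc}^2(uz)\,du$. In the other cases $|R(z)|\le CEe^{-c|z(t-t')|}$.

With $U'$ another independent Uniform variable and $|\Delta|\le\frac18$,

$$E\{L_h(U+\Delta t,U'+\Delta t')-L_h(U,U')\}^2=2h^{-1}\{R(0)-R(\Delta/h)\}+O\{\zeta(\Delta)\}. \tag{4.5}$$

There is no remainder in (a) and (d), by compact support. In (c) the cross terms of the periodisation contribute $O\{\zeta(\Delta)e^{-c/h}\}$. In (b) the left side equals $2\sum_{|k|<m/2}\{1-\operatorname{sinc}^2(k\Delta)\}$. This is $2/h$ times a Riemann sum, of mesh $h$, for a function with total variation $O\{\zeta(\Delta)\}$.

Let $P$ denote convolution with $h^{-1}K(\cdot/h)$ in (a), and orthogonal projection in (b)–(d). Put $\rho=(I-P)^2s$. Then

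$$\sup|\rho|\prec h,\qquad\text{and in (a)–(c)}\quad\sup|\rho'|\prec h. \tag{4.6}$$

This is immediate in (a) and (d). In (b) it follows from Jackson's theorem and the logarithmic Lebesgue constant, applied to $s$ and $s'$. In (c) it follows because $L$ reproduces linear functions and decays exponentially, together with its gradient.

Write the fitted vector as $WY$, so that $S=Y^TAY$ with $A=(I-W)^T(I-W)=I-B$. Put $B^0_{ij}=L_h(\phi_i,\phi_j)/n$. A bold letter denotes the vector of values of a function at the phases.

**Lemma 1.** *Let $F(\delta)=\mathbf s^TA\mathbf s$. Uniformly in $\delta$,*

$$\|B\|_{\rm op}\prec1,\quad B_{ii}\prec(nh)^{-1},\quad\|B^0\|_F\prec h^{-1/2},\quad\|B-B^0\|_F\prec n^{-1/2}h^{-1},$$
$$\operatorname{tr}B(\delta)-\operatorname{tr}B(0)\prec n^{-1/2}h^{-1},\quad|A\mathbf s-\boldsymbol\rho|\prec h^{1/2},\quad F(\delta)-F(0)\prec h+h^2\{n\zeta(\delta)\}^{1/2}.$$

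*Proof.* By (P3),

$$\sum_j\omega(\phi_i-\phi_j)\prec n,\qquad\sum_j\omega(\phi_i-\phi_j)^2\prec n/h. \tag{4.7}$$

With (4.3), this gives the bound on $B^0$.

*Cases (b)–(d).* Let $\Pi$ be the $n\times m$ matrix of values of an orthonormal basis at the phases, and let $\Gamma=\Pi^T\Pi/n$. The rows of $\Pi$ have squared length at most $C/h$, and $\|E\Gamma-I\|_{\rm op}\le C/n$. The matrix Bernstein inequality (Tropp, 2012) gives

$$P(\|\Gamma-E\Gamma\|_{\rm op}>x)\le2m\exp\{-cnhx^2/(1+x)\},$$

so $\|\Gamma-I\|_{\rm op}\prec(nh)^{-1/2}$. Since $B=\Pi\Gamma^{-1}\Pi^T/n$ and $B^0=\Pi\Pi^T/n$, the first line of the lemma follows. Moreover $\operatorname{tr}B=m$.

As $\rho$ is orthogonal to the basis, $\Pi^T\boldsymbol\rho$ has mean of length $\prec h$. It is a sum of independent vectors of length $\prec h^{1/2}$. Therefore $|\Pi^T\boldsymbol\rho|^2\prec nh$ and $|B\boldsymbol\rho|^2\prec h$. Now $A\mathbf s=\boldsymbol\rho-B\boldsymbol\rho$, and

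$$F(\delta)=\sum_i\rho(\phi_i)^2+O_\prec(h). \tag{4.8}$$

The variables $\rho(\phi_i)^2-\rho(U_i)^2$ have size $\prec h^2$, mean $\prec h^2/n$ and mean square $\prec h^4\zeta(\delta)$. For the last bound in case (d), note that a bin boundary is crossed with probability $O\{\zeta(\delta)\}$. Bernstein's inequality completes these cases.

*Case (a).* Put $K_{ij}=K(\|\phi_i-\phi_j\|/h)$ and $D_i=\sum_jK_{ij}$, so that $W_{ij}=K_{ij}/D_i$. Bernstein's inequality gives $D_i=nh+O_\prec\{(nh)^{1/2}\}$, and a corresponding estimate for $\sum_lK_{li}K_{lj}$. Since $B=W+W^T-W^TW$, we obtain $B_{ij}-B^0_{ij}\prec(nh)^{-3/2}$. Both entries vanish unless $\|\phi_i-\phi_j\|\le Ch$. This proves the first line.

Similarly the residual $r_i=\sum_jK_{ij}\{s(\phi_i)-s(\phi_j)\}/D_i$ equals $(s-Ps)(\phi_i)+O_\prec\{(h/n)^{1/2}\}$. Applying $I-W^T$ and using Bernstein's inequality again, we find that each entry of $A\mathbf s-\boldsymbol\rho$ is $\prec(h/n)^{1/2}$.

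Moving one phase changes its own $B_{ii}$ by $O\{(nh)^{-1}\}$, and changes $O(nh)$ other diagonal entries by $O\{(nh)^{-2}\}$. The bound on the trace follows from (4.2).

Finally, $F=\sum r_i^2$. Each term in the numerator of $r_i$ is $O(h)$, with $\delta$-derivative $O(1)$. Each term in the denominator is $O(1)$, with derivative $O(h^{-1})$. Thus $r_i=O(h)$ and $r_i'=O(1)$. Resampling another design point changes these by $O(n^{-1})$ and $O\{(nh)^{-1}\}$, and at each $\delta$ it affects only $O(nh)$ indices. So resampling changes $F$ by $O(h^2)$ and $F'$ by $O(h)$, and changes $F(\delta)-F(0)$ by $O\{h^2\zeta(\delta)^{1/2}\}$. Apply (P1), and use (4.2) to bound the mean. ∎

### 4.4. Expansion of the least-squares criteria

Let $g_\delta(x)=E\{g(X_1)\mid\phi_1(\delta)=x\}$, $e_i=Y_i-g_\delta(\phi_i)$ and $V(\delta)=Ee_1^2-\sigma^2$. Given $\mathcal F_\delta$, the matrix $A$ is fixed and the $e_i$ are independent and centred. Our basic identity is

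$$S=|e|^2-e^TBe+2\mathbf g_\delta^TAe+\mathbf g_\delta^TA\mathbf g_\delta. \tag{4.9}$$

**Lemma 2.** *Throughout the search interval, $V(\delta)\ge c\min(1,\delta^2)$ and $S(\delta)=n\sigma^2+nV(\delta)+O_\prec(n^{1-c})$.*

*Proof.* The function $D(x)=\int_0^1\{s(u+x)-s(u)\}^2du$ is continuous, vanishes only at the integers, and is asymptotic to $Jx^2$ at zero. So $D(x)\ge c\|x\|^2$.

Let $X,X'$ be conditionally independent design points with the same phase. Then $V=\frac12E\{g(X)-g(X')\}^2$. Retain only the events $X'=X+k\theta$ with $1\le k\le k_0=\lfloor T/(2\theta)\rfloor$. For each such $k$, $X$ ranges over an interval of length at least $T/2$. Hence

$$V\ge ck_0^{-1}\sum_{k\le k_0}\|kx\|^2,\qquad x=\theta/\theta_0.$$

The right side is at least $c\min(1,k_0^2\|x\|^2)$. If $k_0\|x\|\le1$, this is seen from the terms $k\le k_0/2$. Otherwise it follows because the average of $\sin^2\pi kx$ is at least $\frac12-(4k_0\|x\|)^{-1}$. As $x$ lies in a compact subset of $(0,2)$, we have $k_0\|x\|\ge cT\theta^{-1}|x-1|=c|\delta|$.

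Next, $g_\delta(x)$ is an average of the values $g\{(k+x)\theta\}$, so $|g_\delta(x)-g_\delta(y)|\le C(\|x-y\|+n^{-1})$. Thus $\mathbf g_\delta^TA\mathbf g_\delta\le Cnh^2$. This is direct in case (a). In the other cases it holds because $g_\delta$ is uniformly within $Ch$ of the approximating space. By (P2) and Lemma 1, $\mathbf g_\delta^TAe\prec n^{1/2}h$ and $e^TBe\prec h^{-1}$. Finally, $|e|^2=n(\sigma^2+V)+O_\prec(n^{1/2})$. ∎

Since $V(0)=0$, there is a $c_0>0$ such that $|\hat\delta|\le n^{-c_0}$ with probability tending to one.

Put $f=s$ and $\iota=0$ in cases (a)–(c), and $f=Ps$ and $\iota=1$ in case (d). Define

$$Z(\delta)=-2\sum_if(\phi_i)\epsilon_i-\sum_{i\ne j}B^0_{ij}\epsilon_i\epsilon_j,\qquad v(x)=nx^2+\zeta(x)/h+\iota nh|x|.$$

Let $r>0$ solve $v(r)=(nr^2)^2$. Then $r\ge n^{-1/2}$, and $r/n$ has the order shown in Table 1, with the logarithm omitted. Since $v(x)/x^2$ is nonincreasing for $x>0$,

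$$v(x)^{1/2}\le nr|x|\qquad(|x|\ge r). \tag{4.10}$$

**Lemma 3.** *For $|\delta|,|\delta'|\le n^{-c_0}$ and $\Delta=\delta'-\delta$,*

$$S(\delta)-S(0)=\tfrac1{12}Jn\delta^2+Z(\delta)-Z(0)+O_\prec\{n^{1-c}(r^2+\delta^2)\}, \tag{4.11}$$

$$\begin{aligned}\operatorname{var}\{Z(\delta')-Z(\delta)\mid X\}={}&4\sigma^2nE\{f(U+\Delta t)-f(U)\}^2\\&+4\sigma^4h^{-1}\{R(0)-R(\Delta/h)\}+O_\prec\{n^{-c}v(|\Delta|\vee r)\}.\end{aligned} \tag{4.12}$$

*The two leading terms of (4.12) are $O\{v(\Delta)\}$.*

*Proof.* Write $\approx$ for equality up to $O_\prec\{n^{-c}(1+n\delta^2)\}$. Such a remainder absorbs any term $n^{1/2-c}|\delta|$. Since $E(t_i\mid\mathcal F_\delta)=O(n^{-1})$, we have $g_\delta=s+O(\delta^2+|\delta|/n)$. So $e_i=\epsilon_i+d_i$, where $d_i$ is conditionally centred and

$$d_i=s(U_i)-s(\phi_i)+O(\delta^2+|\delta|/n)=-\delta t_is'(U_i)+O(\delta^2+|\delta|/n).$$

We treat the four terms of (4.9) in turn. First, $\sum t_i^2s'(U_i)^2=nJ/12+O_\prec(n^{1/2})$ by (P4). Applying (P2) given the design, we get

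$$|e|^2\approx|\epsilon|^2-2\sum_i\{s(\phi_i)-s(U_i)\}\epsilon_i+\tfrac1{12}Jn\delta^2.$$

Second, by Lemma 1 and (P2) given $\mathcal F_\delta$,

$$e^TBe=\sum_{i\ne j}B^0_{ij}\epsilon_i\epsilon_j+\sigma^2\operatorname{tr}B(0)+O_\prec(n^{-1/2}h^{-1}+|\delta|h^{-1/2}+\delta^2h^{-1}).$$

The first remainder covers $B-B^0$, the centred diagonal terms and the change in trace. The second covers the off-diagonal terms containing $d_i$. The third covers $\sum B_{ii}E(d_i^2\mid\mathcal F_\delta)$. The last two are $\approx0$, because $nh\ge n^c$.

Third, replacing successively $g_\delta$ by $s$, $A\mathbf s$ by $\boldsymbol\rho$ and $e$ by $\epsilon$, we get

$$\mathbf g_\delta^TAe=\sum_i\rho(\phi_i)\epsilon_i+O_\prec\{n^{1/2}(\delta^2+|\delta|/n)+h^{1/2}+n^{1/2}h|\delta|\}\approx\sum_i\rho(\phi_i)\epsilon_i.$$

In cases (a)–(c), (4.6) gives $\sum\{\rho(\phi_i)-\rho(U_i)\}\epsilon_i\approx0$. In case (d) this term combines with the linear term of $|e|^2$, since $s-\rho=Ps$.

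Fourth, $|A\mathbf s|\prec n^{1/2}h$, so $\mathbf g_\delta^TA\mathbf g_\delta\approx F(\delta)$. By Lemma 1, $F(\delta)\approx F(0)$ in (a)–(c). In (d) there is a further remainder $h(nh|\delta|)^{1/2}$, which is admissible in (4.11) by (4.10).

It remains to check that $n^{-1/2}h^{-1}\le n^{1-c}r^2$. If $a<\frac12$ this follows from $nr^2\ge1$. If $a\ge\frac12$ it follows from $nr^2\asymp h^{-1/2}$. This proves (4.11).

The left side of (4.12) equals

$$4\sigma^2\sum_i[f\{\phi_i(\delta')\}-f\{\phi_i(\delta)\}]^2+2\sigma^4\sum_{i\ne j}\{B^0_{ij}(\delta')-B^0_{ij}(\delta)\}^2. \tag{4.13}$$

To find its mean, use the coupling (P4) at $\delta$. Replacing $t_i$ by $\tilde t_i$ moves $\phi_i(\delta')$ by at most $\Delta_1=C|\Delta|/n$. In mean square this changes $L_h$ by

$$O\{\zeta(\Delta_1)/h\}=O\{(nh)^{-1}\zeta(\Delta)/h\},$$

and changes $f$ by $O(\Delta_1^2+\iota h\Delta_1)$. Here we use (4.3) in the smooth cases, and the probability $O(\Delta_1/h)$ of lying within $\Delta_1$ of a boundary in case (d). Replacing the density of the phases by 1 multiplies each nonnegative expectation by $1+O(n^{-1})$. Also $E\{f(U+\Delta t)-f(U)\}^2=O(\Delta^2+\iota h|\Delta|)$. The Cauchy–Schwarz inequality, (4.4) and (4.5) now show that (4.13) has the mean claimed in (4.12).

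For the fluctuation use (P1), (4.3) and (4.7). In cases (a)–(c), resampling one design point changes (4.13) by $O_\prec\{\Delta^2+\zeta(\Delta)/(nh)\}$, so the fluctuation is $\prec n^{-1/2}v(\Delta)$. In case (d) the change is $\prec\Delta^2+h^2+(nh)^{-1}$. Multiplied by $n^{1/2}$, this is $\prec n^{-c}v(|\Delta|\vee r)$, because $r\ge n^{-1/2}$. ∎

### 4.5. Two lemmas on minima

The first lemma replaces the noise by a Gaussian process, even on a range that contains many oscillations.

**Lemma 4.** *Let $\chi$ be symmetric, with $E\chi(x,\epsilon_1)=0$ and all moments of $\chi(\epsilon_1,\epsilon_2)$ finite. For $k$ in a set of size at most $n^C$, let*
$$Z_k=\sum_ib_{ki}\epsilon_i+\sum_{i<j}a_{kij}\chi(\epsilon_i,\epsilon_j),$$
*with nonrandom coefficients, $a_{kij}=a_{kji}$ and $a_{kii}=0$. Put $\gamma_i^2=\max_k(b_{ki}^2+\sum_ja_{kij}^2)$. Suppose that, for some $c>0$,*

$$\sum_i\gamma_i^2\le n^{c/2},\qquad\max_i\gamma_i\le n^{-c},\qquad\max_{k,i}\sum_j|a_{kij}|\le n^{-c}. \tag{4.14}$$

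*Let $G$ be a centred Gaussian vector whose covariances are within $n^{-c}$ of those of $Z$. Fix a function $F_0$ on $\mathbb R^p$ with three bounded derivatives. For constants $\mu_k$ and nonempty index sets $I_1,\dots,I_p$, put*
$$F(z)=F_0\big\{\min_{I_1}(\mu_k+z_k),\dots,\min_{I_p}(\mu_k+z_k)\big\}.$$
*Then $EF(Z)-EF(G)\to0$, uniformly in the coefficients, the $\mu_k$ and the sets. The same holds for two centred Gaussian vectors whose covariances are within $n^{-c}$.*

*Proof.* Replace each minimum by $-\nu^{-1}\log\sum_k\exp\{-\nu(\mu_k+z_k)\}$, with $\nu=(\log n)^2$. This changes $F$ by $O(1/\log n)$. The absolute values of all second and third partial derivatives of the new $F$ sum to $O(\nu^2)\prec1$.

Let $\nabla_i$ denote the change in a function when $\epsilon_i$ is replaced by an independent copy $\epsilon_i'$. Let $\tilde Z_k$ be $Z_k$ with its quadratic part halved. If $E_i$ integrates out $\epsilon_i$, then $\sum_i(\tilde Z_k-E_i\tilde Z_k)=Z_k$. So, for any square-integrable $Q$,

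$$E(Z_kQ)=\tfrac12\sum_iE(\nabla_i\tilde Z_k\,\nabla_iQ). \tag{4.15}$$

In particular, $\tau_{kl}=\frac12\sum_i\nabla_i\tilde Z_k\nabla_iZ_l$ has mean $\operatorname{cov}(Z_k,Z_l)$.

Take $G$ independent of $Z$ and differentiate $EF\{x^{1/2}Z+(1-x)^{1/2}G\}$ in $x$. Apply Gaussian integration by parts to the terms in $G$. Apply (4.15) and Taylor's formula to the terms in $Z$. After integrating over $x$ we obtain

$$EF(Z)-EF(G)\prec E\max_{k,l}|\tau_{kl}-\operatorname{cov}(G_k,G_l)|+\sum_iE\big(\max_k|\nabla_i\tilde Z_k|\max_l|\nabla_iZ_l|^2\big).$$

Given $\epsilon_i$ and $\epsilon_i'$, the quadratic part of $\nabla_iZ_k$ is a sum of independent centred terms. Hence $\nabla_iZ_k$ and $\nabla_i\tilde Z_k$ are $\prec\gamma_i$, and the last sum is $\prec\sum\gamma_i^3\le n^{-c/2}$.

Resampling $(\epsilon_j,\epsilon_j')$ changes $\tau_{kl}$ by $O_\prec\{\gamma_j^2+\sum_i(|a_{kij}|+|a_{lij}|)\gamma_i\}$. The symmetric matrices $(|a_{kij}|)_{i,j}$ have operator norm at most $n^{-c}$. So the squares of these bounds sum to $O(n^{-3c/2})$, and (P1) gives $\tau_{kl}-E\tau_{kl}\prec n^{-3c/4}$. For two Gaussian vectors, integration by parts alone suffices. ∎

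The Gaussian processes used below have increment variances $O(|z|)$ for small lags $z$. By Kolmogorov's continuity bound, restricting them to our grids changes their normalised minima by $o_p(1)$. We make this replacement without further comment.

**Lemma 5.** *Let $\xi_1$ be a continuous, centred, stationary Gaussian process of variance 1. Suppose that its correlation is $1-C|z|^\alpha+o(|z|^\alpha)$ at zero, with $\alpha\in\{1,2\}$, and $O(|z|^{-1})$ at infinity. Let $n^c\le\ell\le n^C$, $u=(2\log\ell)^{1/2}$, $c_n\to1$, $M\to\infty$ and $M\prec1$. Fix $y$. The minimum of*
$$c_nx^2/2+u\,\xi_1(\ell x)$$
*over $[-M,y]$, less its minimum over $[y,M]$, converges in distribution. The limit has no atoms, and is negative with probability $\Phi(y)$, the standard Normal distribution function.*

*Proof.* Change the sign of $\xi_1$ and work with maxima. We use the following theorem of Pickands (1969); see Leadbetter *et al.* (1983, Chapter 12). Under our assumptions there is a constant $C'>0$ such that, with $\varpi(b)=C'b^{2/\alpha-1}e^{-b^2/2}$ and $b\to\infty$,

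$$P\big(\max_{[0,1]}\xi_1>b\big)\sim\varpi(b),\qquad P\big(\max_{[0,l]}\xi_1\le b\big)\to e^{-x}\quad\text{if }l\varpi(b)\to x\in(0,\infty).$$

Choose $b\to\infty$ with $\ell\varpi(b)=1$. Then $b\sim u$, so $\ell\varpi(b+z/u)\to e^{-z}$ for fixed $z$. This quantity is also at most $Ce^{-z/2}$ for all $z\ge0$. For an interval $I$, put $T_I=u\{\max_{x\in I}\xi_1(\ell x)-b\}$. Then

$$P(T_I\le z)\to\exp(-|I|e^{-z}),\qquad P(T_I>z)\le Ce^{-z/2}\quad(|I|=1,\ z\ge0). \tag{4.16}$$

For finitely many intervals with disjoint interiors, the $T_I$ are asymptotically independent. To see this, remove length $\ell^{-1/2}$ from each end of each interval. This can only decrease $T_I$ and leaves its limit law unchanged, so it alters $T_I$ by $o_p(1)$. Correlations between different intervals are now $O(\ell^{-1/2})$, and the Gaussian part of Lemma 4 allows us to set them to zero.

By (4.16), the probability that $u\{\xi_1(\ell x)-b\}-c_nx^2/2$ exceeds $-k_0$ for some $|x|\ge k_0$ is at most $C\sum_{k\ge k_0}\exp(k_0/2-k^2/8)$. This tends to zero as $k_0\to\infty$. Partition $[-k_0,k_0]$ into short intervals, with $y$ as an endpoint, and replace the parabola by a constant on each. Let $n\to\infty$, then let the mesh tend to zero, and then let $k_0\to\infty$. The two centred maxima converge to independent variables with distribution functions

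$$\exp\Big(-e^{-z}\int_{-\infty}^ye^{-x^2/2}dx\Big),\qquad\exp\Big(-e^{-z}\int_y^\infty e^{-x^2/2}dx\Big).$$

The first exceeds the second with probability $\Phi(y)$. ∎

### 4.6. Proof of Theorem 1

By (P2), (4.10) and (4.12), $Z(\delta)-Z(0)\prec nr|\delta|$ for $r\le|\delta|\le n^{-c_0}$. Hence (4.11) shows that $P(|\hat\delta|\le n^\eta r)\to1$ for each $\eta>0$. Now $r/\delta_n$ is of order 1 or $(\log n)^{1/4}$. A diagonal argument therefore gives $M\to\infty$, with $M\prec1$, such that $P(|\hat\delta|\le M\delta_n)\to1$. On the grid points in this range the remainder in (4.11) is uniformly $o_p(n\delta_n^2)$.

We apply Lemma 4, conditionally on the design and with $\chi(x,y)=xy$, to $\{Z(\delta)-Z(0)\}/(n\delta_n^2)$. We first verify that (4.14) holds with probability tending to one.

Before normalisation, the absolute row sums of $B^0(\delta)-B^0(0)$ are $\prec1$, and in cases (a)–(c) they are also $\prec r/h$. In those cases $r/h\le n^{-c}$ when $a\le\frac13$. In every other situation $nr^2\ge n^c$. This gives the third condition.

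In cases (a)–(c), and in case (d) with $a\ge\frac25$, (4.3) and (4.7) give $(nr^2)^2\gamma_i^2\prec r^2+\zeta(r)/(nh)$. So $\gamma_i^2\prec n^{-1}$.

In case (d) with $a<\frac25$, only indices whose $U_i$ is within $M\delta_n$ of a boundary can change bins. There are $O_\prec(nr/h)$ such indices, and for each of them $(nr^2)^2\gamma_i^2\prec h^2+(nh)^{-1}$. For any other index, only $O_\prec(nr)$ points can enter or leave its bin, so $(nr^2)^2\gamma_i^2\prec nr/(nh)^2$. Therefore

$$\sum_i\gamma_i^2\prec(nhr+rh^{-2})/(nr^2)^2\prec1,\qquad\max_i\gamma_i\prec(nr^2)^{-1}\le n^{-c}.$$

This establishes (4.14).

Let $G$ be a centred Gaussian process with $G(0)=0$, whose increment variances agree with (4.12) to within $O_\prec\{n^{-c}(nr^2)^2\}$ on the range in question. By polarisation the covariances agree to the same order. Let $D_y$ be the minimum of $\{Jn\delta^2/12+G(\delta)\}/(n\delta_n^2)$ over $[-M\delta_n,y\delta_n]$, less its minimum over $[y\delta_n,M\delta_n]$. Lemma 4 and (4.11) show that if $D_y\to D$ in distribution and $P(D=0)=0$, then

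$$P(\hat\delta\le y\delta_n)\to P(D<0). \tag{4.17}$$

It remains to identify $G$. Write $\delta=\delta_nx$.

*(i)* Here $r/h\le n^{-c}$. By (4.4), the increment variance is $\frac13(\sigma^2Jn+\sigma^4\Lambda h^{-3})\Delta^2$ to the required order. We may take $G$ linear. After division by $Jn\delta_n^2/12$, the Gaussian criterion is $x^2+2x\xi_0$, with $\xi_0$ standard Normal.

*(ii)* Again $r/h\le n^{-c}$. The function $Ps$ jumps by $hs'(x)+O(h^2)$ at a boundary $x$, and each boundary is crossed with probability $|\Delta|/4$. By (4.4), the increment variance is $(\sigma^2Jnh+2\sigma^4h^{-2})|\Delta|$ to the required order. After division by $Jn\delta_n^2/12$, the Gaussian criterion is $x^2+\mathcal W(x)$.

*(iii)* For $a\ge\frac25$ we have $(nr^2)^2\asymp h^{-1}$, and the first term of (4.12) is $\prec nr^2+nhr\le n^{-c}h^{-1}$. So we may take

$$G(\delta)=\sigma^2(2/h)^{1/2}\{\xi(\delta/h)-\xi(0)\}.$$

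Divide by $\sigma^2(2/h)^{1/2}$ and drop the constant $\xi(0)$. The criterion becomes $nh^{5/2}x^2/(12\sqrt2\lambda)+\xi(x)$.

In these three cases the limiting criterion tends to infinity with $|x|$. Its minimiser is almost surely unique, because a continuous Gaussian process with nondegenerate increments cannot attain its infimum twice (Kim and Pollard, 1990, Lemma 2.6). Thus $D=0$ only if the minimiser equals $y$, and (4.17) applies at every continuity point of its law.

*(iv)* Take $G$ as in (iii). Apart from a constant, it equals $\varsigma\,\xi_1(\delta/h)$, where $\varsigma=\sigma^2\{2R(0)/h\}^{1/2}$ and $\xi_1$ has variance 1. Put $\ell=\delta_n/h=n^{(5a-2)/4+o(1)}$, so that $u^2\sim\frac12(5a-2)\log n$. The definition of $\delta_n$ gives $\delta_n^2\sim6\varsigma/(Jnu)$. After multiplication by $u/\varsigma$ the criterion has the form treated in Lemma 5, and (4.17) completes the proof. ∎

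### 4.7. Proof of Theorem 2

Call $\{i,j\}$ an *edge* at $\delta$ if the two phases are adjacent on the circle. Each index belongs to exactly two edges. Hence

$$\sum_{\rm edges}\psi(\epsilon_i-\epsilon_j)=S_0+Z(\delta),\qquad Z(\delta)=\sum_{\rm edges}\chi(\epsilon_i,\epsilon_j),$$

where $S_0=2\sum_i\psi_1(\epsilon_i)-n\Psi(0)$ does not depend on $\delta$. By (P1), $Z(\delta)\prec n^{1/2}$.

On an edge, $d_{ij}=g(X_i)-g(X_j)$ is $\prec\min(1,|\delta|)+n^{-1}$, and so is $\psi(Y_i-Y_j)-\psi(\epsilon_i-\epsilon_j)$. Applying (P1) given $\mathcal F_\delta$, we get

$$S_\psi(\delta)=S_0+Z(\delta)+\sum_{\rm edges}E\{\Psi(d_{ij})-\Psi(0)\mid\mathcal F_\delta\}+O_\prec\{n^{1/2}\min(1,|\delta|)+1\}. \tag{4.18}$$

By (4.1), $\Psi(d)-\Psi(0)\ge cd^2$ on bounded sets. So the sum in (4.18) is at least

$$c\sum_i\operatorname{var}\{g(X_i)\mid\phi_i\}=cnV(\delta)+O_\prec(n^{1/2}).$$

At $\delta=0$ the sum is $\prec n^{-1}$. The lower bound on $V$ in Lemma 2 now shows that $P(|\hat\delta|\le n^{\eta-1/4})\to1$ for every $\eta>0$. As before, we may restrict attention to $|\delta|\le M\delta_n$, with $M\to\infty$ and $M\prec1$.

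In this range $d_{ij}=-\delta s'(\phi_i)(t_i-t_j)+O_\prec(\delta^2+n^{-1})$. Since $E\{(t_i-t_j)^2\mid\mathcal F_\delta\}=\frac16+O(n^{-1})$, formula (4.18) becomes

$$S_\psi(\delta)=S_0+\tfrac16\kappa Jn\delta^2+Z(\delta)+O_\prec(n^{1/4}). \tag{4.19}$$

Given the design, the covariance of $Z(\delta)$ and $Z(\delta')$ is $\beta^2\mathcal N$, where $\mathcal N=\mathcal N(\delta,\delta')$ counts the edges common to the two foldings. Resampling one point changes $\mathcal N$ by $O(1)$, so $\mathcal N-E\mathcal N\prec n^{1/2}$.

To find $E\mathcal N$, apply the coupling (P4) at $\delta$ and put $\Delta=\delta'-\delta$. Replacing $t_i$ by $\tilde t_i$ moves each phase at $\delta'$ by $O(|\Delta|/n)$. Only pairs this close can be transposed, their expected number is $O(n|\Delta|)$, and a transposition alters two edges. Replacing $\phi_i$ by $\tilde\phi_i$ moves $O(1)$ points on average. Thus, with error $O_\prec(n^{3/4})$, we may take the phases and the $t_i$ to be independent and Uniform.

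Put $z=n\Delta$. Consider a pair with gap $x/n>0$ at $\delta$ and scaled times $t,t'$. A third point separates them at $\delta$ or at $\delta'$ with probability $\Omega/n$, where

$$\Omega=E_{t''}\operatorname{length}\big([0,x]\cup[z(t-t''),\,x+z(t'-t'')]\big).$$

The endpoints of the second interval may be in either order. This formula holds when both gaps are at most $(\log n)^2/n$, and larger gaps are negligible by (P3). Note that $\Omega\ge\max\{x,|x+z(t'-t)|\}$. Summing $(1-\Omega/n)^{n-2}$ over ordered pairs and integrating, we obtain

$$\mathcal N(\delta,\delta')=nR_*(n\Delta)+O_\prec(n^{3/4}),\qquad R_*(z)=\int_0^\infty Ee^{-\Omega}\,dx. \tag{4.20}$$

As a limit of covariances, $R_*$ is a covariance function, and $R_*(0)=1$. The lower bound on $\Omega$ gives

$$R_*(z)\le\int_0^\infty e^{-x/2}Ee^{-|x+z(t'-t)|/2}\,dx\le8/|z|.$$

Also $0\le\Omega-x\le2|z|$. For $x>2|z|$,

$$\Omega-x=E_{t''}\big[\{z(t''-t)\}_++\{z(t'-t'')\}_+\big],$$

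which has mean $|z|/3$. Hence $R_*(z)=1-|z|/3+O(z^2)$.

Lemma 4 applies to $Z(\delta)/(n\delta_n^2)$, because the $\gamma_i$ and the row sums are $\prec n^{-1/2}$. It replaces $Z(\delta)$ by $\beta n^{1/2}\xi_1(n\delta)$, where $\xi_1$ has covariance $R_*$. Put $\ell=n\delta_n$, so that $u^2\sim\frac32\log n$ and $\delta_n^2\sim3\beta/(\kappa Jn^{1/2}u)$. Multiplying (4.19) by $u/(\beta n^{1/2})$ leads to the criterion of Lemma 5, with remainder and tolerance both $o_p(1)$. The result follows as at (4.17). ∎

### 4.8. Proof of Theorem 3

In the Lafler–Kinman case take $S=\frac12S_\psi$. As $g_\delta$ changes by $O_\prec(n^{-1})$ along an edge,

$$S=|e|^2-\mathcal E(\delta)+O_\prec(1),\qquad\mathcal E(\delta)=\sum_{\rm edges}e_ie_j\prec n^{1/2}. \tag{4.21}$$

So Lemma 2 holds for this criterion too. In all cases it holds on a slightly enlarged search interval.

Let a bar denote the average (2.5). Then $\bar S=n\sigma^2+n\bar V+O_p(n^{1-c})$ uniformly, by Hölder's inequality with a large exponent. We have $\bar V(0)=O(w^2)$, and $\bar V(\delta)\ge c\min(1,\delta^2)$ when $|\delta|/w$ is large. Since $w^{-1}\prec1$, there is a constant $C_1$ such that $P(|\tilde\delta|\le C_1w)\to1$.

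For $|\delta|\le1$, the function $g_\delta$ is uniformly within $O(n^{-1})$ of $g^\circ_\delta(x)=Es(x-\delta t)$. Likewise $E(e_i^2\mid\phi_i=x)$ is within $O(n^{-1})$ of $q_\delta(x)=\sigma^2+\operatorname{var}s(x-\delta t)$. Both $g_\delta^\circ$ and $q_\delta$ are *even in $\delta$*. Put

$$Q(\delta)=\sum_i\{Y_i-y_i(\delta)\}^2,\qquad y_i(\delta)=g^\circ_\delta(\phi_i)=\int_{-1/2}^{1/2}s\{U_i+\delta(t_i-t)\}\,dt,$$

so that $|e|^2=Q+O_\prec(1)$. We claim that

$$(\bar S-\bar Q)'(0)=o_p(n^{1/2}),\qquad\sup_{|\delta|\le C_1w}|(\bar S-\bar Q)''(\delta)|=o_p(n). \tag{4.22}$$

Derivatives may be moved onto $H$, at the cost of powers of $w^{-1}\prec1$. The second assertion therefore follows from $S-Q\prec n^{1-c}$. We prove the first separately for the two kinds of criterion.

*Least squares.* By (4.9), (P2) and Lemma 1,

$$S-Q=\mathbf g_\delta^{\circ T}A\mathbf g^\circ_\delta-\sum_iB_{ii}q_\delta(\phi_i)+O_\prec(n^{1/2}h+h^{-1/2}).$$

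Moving one phase changes the sum by $O_\prec\{(nh)^{-1}\}$. In case (a) this follows as in Lemma 1. In the other cases the sum equals $\operatorname{tr}(\Gamma^{-1}\Gamma_q)$, with $\Gamma_q=\Pi^T\operatorname{diag}\{q_\delta(\phi_i)\}\Pi/n$, and moving one phase changes each matrix by $O\{(nh)^{-1}\}$ in trace norm. So (4.2) applies to the sum.

In case (a), (4.2) also applies to the first term, with $b=h^2$. In the other cases the argument for (4.8) shows that this term is $n\int(g^\circ_\delta-Pg^\circ_\delta)^2+O_\prec(n^{1/2}h^2+h)$.

The resulting nonrandom approximations depend on $\delta$ only through $g^\circ_\delta$ and $q_\delta$. Thus $S-Q$ is a nonrandom even function plus $O_\prec(n^{1/2-c})$. The average of an even function has derivative zero at the origin, which proves the claim.

*Lafler–Kinman.* Let $\{i,j\}$ be an edge at $\delta$. Let $\mathcal E^{i}$, $\mathcal E^{j}$ and $\mathcal E^{ij}$ denote $\mathcal E(\delta')$ computed with the indicated observations deleted. Given $\mathcal F_\delta$, each of these is orthogonal to $e_i(\delta)e_j(\delta)$. In computing the covariance of this product with $\mathcal E(\delta')$ we may therefore use

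$$\mathcal E(\delta')-\mathcal E^i-\mathcal E^j+\mathcal E^{ij}.$$

This is $\prec1$, and it vanishes unless $\{i,j\}$ is also an edge at $\delta'$. Outside a negligible event, that requires

$$\|\phi_i(\delta)-\phi_j(\delta)+\Delta(t_i-t_j)\|\le(\log n)^2/n.$$

By (P4), for $|\Delta|\le2$ the conditional probability of this inequality is $\prec(n|\Delta|)^{-1}$. Summing over the $n$ edges gives

$$E\{\mathcal E(\delta)\mathcal E(\delta')\}\prec\min(n,|\delta-\delta'|^{-1}).$$

On integration, $E\{\bar{\mathcal E}'(0)^2\}\prec w^{-3}\prec1$. With (4.21), this proves (4.22).

It remains to treat $Q$. We have $y_i(0)=s(U_i)$ and $y_i'(0)=t_is'(U_i)$, and the functions $y_i''$ are bounded and equicontinuous. Hence, uniformly for $\delta=O(w)$,

$$Q''(\delta)=2\sum_iy_i'(\delta)^2-2\sum_i\{Y_i-y_i(\delta)\}y_i''(\delta)=\tfrac16Jn+o_p(n).$$

The same is true of $\bar Q''$.

Next, $\bar Q'(0)$ is a sum of independent and identically distributed terms, each equal to $-2t_is'(U_i)\epsilon_i+O\{w(1+|\epsilon_i|)\}$. If $(U_i,t_i)$ had independent Uniform coordinates, $EQ(\delta)$ would be even, by the symmetry $(t_i,t)\mapsto(-t_i,-t)$. By (P4) it is within $O(1)$ of an even function, so $E\bar Q'(0)=O(w^{-1})$. Therefore

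$$\bar Q'(0)=-2\sum_it_is'(U_i)\epsilon_i+O_p(n^{1/2}w+w^{-1}).$$

With probability tending to one, $\bar S'(\tilde\delta)=0$. The mean value theorem and (4.22) now give the expansion in Theorem 3. Its summands have variance $\sigma^2J/12+O(n^{-1})$ and bounded fourth moments, so the central limit theorem completes the proof. ∎
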